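\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}

\begin{document}
\title{Bounded Regret in Multi-Objective Bandits:\\ Two Probes Suffice for Every Concave Lipschitz Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online selection among $K$ links or servers (arms) with independent $d$-dimensional outcomes of unknown distribution. Under the \emph{probe-then-commit} protocol, the learner sees the outcomes of $q$ arms in each round and then executes one of them. Its goal is to maximize a concave $L_\phi$-Lipschitz utility of the \emph{accumulated} outcome vector, such as max--min fairness or the generalized Gini index. With one probe, the worst-case regret over $T$ rounds grows as $\sqrt{KT}$. We prove that a second probe removes the dependence on $T$. Our algorithm, \textsc{Plan-Wait-Steer}, has regret $O(L_\phi d^3K)$ against the best time-sharing of arms in hindsight, and also against the best adaptive one-probe policy that knows all the distributions. No gap, smoothness or non-degeneracy condition is needed, and the bound is minimax optimal for two probes and fixed $d$. With $q$ probes the hindsight regret is also $O(L_\phi d^3(K/q)\log^2(dKT))$. Bounded regret was known for a single objective, where it holds under any correlation among arms. We show that with two objectives, correlation forces regret $\Omega(\sqrt T)$ even if every arm is probed. As an extension, two probes give bounded regret and bounded expected budget violation in bandits with knapsacks whose budgets are proportional to $T$.
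\end{abstract}

\section{Introduction}

A wireless device can usually measure several links or edge servers before it uses one. The quality of its choices is judged by several long-run indicators at once, such as throughput, delay and energy. Shi~\cite{shi} formalized this situation as the probe-then-commit (PtC) multi-objective bandit and asked what limited probing is worth. The scalarized regret bound given there, $\tilde O(L_\phi d\sqrt{KT/q})$, values $q$ probes as $q$ samples.

A probe also offers a choice. With one objective, the learner takes the better of two observed rewards, and the surplus pays for learning. This gives regret bounded independently of $T$~\cite{bhaskara,guan}. With several objectives there is in general no better of the two. Which vector is preferable depends on where the accumulated vector will end up, and that is unknown to within $\sqrt T$. For a utility with a kink, such as the minimum of the objectives, an error of this size costs order $\sqrt T$. To our knowledge, all previous worst-case bounds for general concave utilities grow at least as $\sqrt T$.

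We use the choice in a different way. Selecting between two independent outcomes lets the learner shift its mean outcome by an amount proportional to their covariance. Up to a summable error, such a shift is as large as the uncertainty about the means. The learner can therefore make an optimistic plan and then actually reach it, even when the optimism was mistaken.

The paper makes the following contributions.
\begin{itemize}
\item \textbf{An algorithm that reaches its optimistic plan (Sec.~\ref{sec:alg}).} \textsc{Plan-Wait-Steer} selects a destination for the accumulated vector and ends within bounded expected distance of it.
\item \textbf{Horizon-free regret (Theorem~\ref{thm:main}).} Two probes give regret $O(L_\phi d^3K)$ for every concave Lipschitz utility and all independent arms. Up to this additive term, the second probe is worth at least as much as full knowledge of the distributions. For fixed $d$ and $2\le q\le K/2$, the minimax hindsight regret is of order $K/q$ up to logarithmic factors.
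\item \textbf{A separation between one and two objectives (Theorem~\ref{thm:corr}).} For correlated arms and the max--min utility, no probe budget avoids regret $\Omega(\sqrt T)$.
\item \textbf{Knapsack constraints (Sec.~\ref{sec:ext}).} The same algorithm keeps both regret and expected budget violation bounded.
\end{itemize}

\subsection{Related Work}

\subsubsection{Bandits with probing}
For scalar rewards and independent arms, Bhaskara et al.~\cite{bhaskara} obtained regret $O(K^2\log T)$ with two probes and $O(K^2)$ with three. Guan~\cite{guan} determined the scalar minimax regret, $\Theta((1-q/K)\min\{T,K/q\})$, both for independent arms and for arbitrary reward arrays. These are the closest results to ours. They also cover a scalarizer that is applied separately in each round. Our ellipsoidal bonus is a vector version of the variance offset in both papers. The summability of errors beyond that offset, and the device of charging an error when the arm's sample count advances, appear for scalars in~\cite{guan}.

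\subsubsection{Concave utilities and knapsacks}
With one probe, Agrawal and Devanur~\cite{ad} obtain regret $\tilde O(\sqrt{KT})$ by maximizing the utility over an optimistic set, a planning principle that we follow. Busa-Fekete et al.~\cite{busa} treat the generalized Gini index, and Badanidiyuru et al.~\cite{bwk} treat knapsacks. Logarithmic bounds such as~\cite{fj} depend on gaps of the instance. The worst-case lower bound $\Omega(\sqrt{KT})$ already holds for one objective~\cite{auer}.

\subsubsection{Thinning, balancing and re-solving}
A small amount of choice can suppress the fluctuations of a random sum. This is the basis of online thinning~\cite{thin} and of the self-balancing walk~\cite{als}, which biases a coin linearly, as our commit rule does. Correcting accumulated error by re-solving a plan is standard in revenue management~\cite{jk}. In our problem both the distributions and the destination must be learned. Moreover, a good plan may use almost only one arm, and then it leaves almost no choice with which to steer.

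\textbf{Notation:} $[n]=\{1,\dots,n\}$, $[y]^+=\max\{y,0\}$, and $\Delta_K$ is the probability simplex with vertices $\mathbf 1_k$. We write $|\cdot|$ for the Euclidean norm and $\B$ for its unit ball. Sums of sets are Minkowski sums. The letter $C$ denotes absolute constants that may change from line to line.

\section{Problem Formulation}

\subsection{System Model and PtC Feedback Protocol}
There are $K\ge2$ arms and a known horizon $T$. In round $t$, arm $k$ has an outcome $r_t(k)\in[0,1]^d$. The learner probes at most $q$ distinct arms, observes their outcomes, and commits to one probed arm $k_t$. Its accumulated outcome is $x_t=\sum_{s\le t}r_s(k_s)$.

\subsection{Preferences}
The preference is a known concave function $\phi:\R^d\to\R$ that is $L_\phi$-Lipschitz in $\ell_\infty$. It need not be monotone or smooth. It is applied to the average outcome, so the learner's total utility is $\Phi(x_T)$, where $\Phi(x)=T\phi(x/T)$.

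\subsection{Performance Metrics}
The first benchmark chooses a time-sharing of the arms after seeing all outcomes:
\[
R_T^{\mathrm{hind}}=\E\max_{p\in\Delta_K}\Phi\Big(\sum_{t=1}^T\sum_{k=1}^Kp_kr_t(k)\Big)-\E\,\Phi(x_T).
\]
The second is the best adaptive policy $\pi$ that has one probe and knows the distributions:
\[
R_T^{\mathrm{dyn}}=\sup_\pi\E\,\Phi(x_T^\pi)-\E\,\Phi(x_T).
\]
Both benchmarks contain the randomness of the outcomes, and they have to. Suppose one arm is uniform on $\{(1,0),(0,1)\}$, the others are zero, and $\phi(u)=\min\{u_1,u_2\}$. Then even a clairvoyant policy falls short of $T\phi(\frac12,\frac12)$ by $\Omega(\sqrt T)$.

\section{Motivating Examples}

\subsubsection{Fair link selection}
Let the coordinates be the throughputs of $d$ traffic classes, and let $\phi$ be their minimum or their generalized Gini index. If two links deliver $(1,0)$ and $(0,1)$, each single round has minimum $0$, whereas alternating gives each class $1/2$. Fairness is thus a property of the accumulated vector.

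\subsubsection{Offloading with service-level objectives}
Let a closed convex set $\mathcal C$ describe the acceptable averages of latency, energy and reliability, and let $-\phi$ be the $\ell_\infty$ distance to $\mathcal C$. Theorem~\ref{thm:main} brings the learner's average as close to $\mathcal C$, in expectation, as the best time-sharing in hindsight, up to $O(d^3K/T)$.

\section{Algorithm Design}\label{sec:alg}

In this section and Appendices~\ref{app:lem} and~\ref{app:main}, outcomes are divided by $\sqrt d$ and utilities by $L_\phi\sqrt d$. Outcomes and their differences then have norm at most $1$, and $\Phi$ is $1$-Lipschitz for $|\cdot|$. We assume $T\ge8(d+1)$, since otherwise any policy satisfies our bounds. Put
\[
\theta=10^{-6},\qquad T_1=\lfloor T/(4(d+1))\rfloor,\qquad n_t=T-t .
\]

Algorithm~\ref{alg:main} has three stages.
\begin{enumerate}
\item \emph{Plan.} It averages optimistic plans while using at most a quarter of the rounds that the average assigns to each arm.
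\item \emph{Wait.} If one arm dominates the plan, its noise cannot be cancelled. The algorithm plays this arm and keeps revising the plan, until the other arms make up a constant fraction of what remains.
\item \emph{Steer.} It freezes the destination and uses pairs of probes to reach it.
\end{enumerate}

\subsection{Optimistic Plans}
Let $N_t(k)$ count the probes of arm $k$ before round $t$. Let $\hat\mu_{t,k}$ and $\hat\Sigma_{t,k}$ be the mean and covariance of the empirical distribution of these samples, both zero if there are none. Put $\hat E_{t,k}=\hat\Sigma_{t,k}\B$. The semi-axes of this ellipsoid are variances, not standard deviations.

A \emph{plan} $P=(m,z)$ consists of quotas $m\in T\Delta_K$ and a destination $z\in\R^d$. In round $t$ we choose $P_t=(m_t,z_t)$ to maximize $\Phi(z)$ subject to
\begin{equation}\label{eq:plan}
z\in\sum_k\big(m_k\hat\mu_{t,k}+6\theta\rho_{t,k}(m)\hat E_{t,k}\big),\qquad
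\rho_{t,k}(m)=\min\{m_k,\ (T-m_k)+(T-N_t(k))\}.
\end{equation}
The feasible set is convex because $\rho_{t,k}$ is concave. The second term of the minimum shrinks the bonus of a dominant arm as its unobserved outcomes run out.

We select a maximizer with $\max_km_{t,k}\ge T/(d+1)$. To see that one exists, suppose a maximizer has all quotas at most $T/2$. Then $\rho_{t,k}(m)=m_k$, so $z=\sum_km_kv_k$ with $v_k\in\hat\mu_{t,k}+6\theta\hat E_{t,k}$. Replace $m$ by a vertex of $\{m'\in[0,T/2]^K:\sum_km'_k=T,\ \sum_km'_kv_k=z\}$. A vertex has either a coordinate equal to $T/2$ or at most $d+1$ nonzero coordinates.

\subsection{Probe Selection in the First Two Stages}
For an arm $k$ and a distribution $\nu$ on arms, \textsc{Play}$(k,\nu)$ probes $k$ and tosses a fair coin. On heads it also probes a uniformly random set of $q-1$ arms. On tails it also probes one arm drawn from $\nu$. It commits to $k$ whatever it observes.

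\begin{algorithm}[t]
\caption{\textsc{Plan-Wait-Steer}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Plan:}
\For{$t=1,\dots,T_1$}
\State Compute $P_t$. Take $k_t\in\arg\max_km_{t,k}$ and $\nu_t=m_t/T$. \textsc{Play}$(k_t,\nu_t)$.
\EndFor
\State Set $Q_{T_1}=T_1^{-1}\sum_{t\le T_1}P_t$. Let $i$ have the largest quota in $Q_{T_1}$. Write $s(P)=\sum_{k\ne i}m_k(P)$.
\State Set $I=\{t\le T_1:k_t\ne i\}$, $\omega=|I|/T_1$, $F=T_1^{-1}\sum_{t\in I}P_t$. Set $t=T_1$.
\Statex \textbf{Wait:}
\While{$n_t>9$ and $s(Q_t)<n_t/4$}
\State Set $t\gets t+1$, compute $P_t$, and set $P'_t=F+(1-\omega)P_t$.
\State Set $\gamma_t=2/(s(P'_t)+n_{t-1})$ and $Q_t=(1-\gamma_t)Q_{t-1}+\gamma_tP'_t$.
\State Set $\nu_t(k)=\gamma_tm_k(P'_t)/2$ for $k\ne i$, with the remaining mass on $i$. \textsc{Play}$(i,\nu_t)$.
\EndWhile
\Statex \textbf{Steer:}
\State Set $\tau=t$, $n=n_\tau$, $(m,z)=Q_\tau$, and $c_k=m_k-h_k$, where $h_k$ counts the commitments to $k$ so far.
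\State If $n=9$, play arbitrarily until the end. Otherwise proceed as in Sec.~\ref{sec:pairs}.
\end{algorithmic}
\end{algorithm}

\subsection{Commit Rule for Steering}
The routine \textsc{Steer}$(a,b,u,M)$ probes two distinct arms $a,b$ for $M$ rounds and aims to collect $Mu$. For observed outcomes $r_a,r_b$, put
\[
D=r_a-r_b,\qquad \psi=(1,r_a,r_b)/\sqrt3\in\R^{2d+1}.
\]
Given a vector $g$ with $|g|\le1/8$, it commits to $a$ with probability $7/8+\langle g,\psi\rangle$, and otherwise to $b$.

The rounds are split into blocks. With $M_0=M$, block $\ell$ has length $J_\ell=\lceil M_\ell/2\rceil$, and $M_{\ell+1}=M_\ell-J_\ell$ rounds remain after it. Block $0$ uses $g_0=0$. For $\ell\ge1$, let $\hat u_\ell$ and $\hat A_\ell$ be the averages of $(7r_a+r_b)/8$ and $D\psi^\top$ over block $\ell-1$. Let $X_\ell$ be the total collected by this call before block $\ell$. Block $\ell$ uses
\begin{equation}\label{eq:gain}
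g_\ell\in\arg\min_{|g|\le1/8}\big|Mu-X_\ell-M_\ell\hat u_\ell-J_\ell\hat A_\ell g\big|.
\end{equation}

\subsection{From the Final Plan to Pairs}\label{sec:pairs}
Choose $v_k\in\hat\mu_{\tau+1,k}+406\theta\hat E_{\tau+1,k}$ to minimize $|z-x_\tau-\sum_kc_kv_k|$, and put $u_{ab}=(7v_a+v_b)/8$. We will show that $c/n$ lies in $\{p\in\Delta_K:\max_kp_k\le7/8\}$. The vertices of this polytope are $(7\cdot\mathbf 1_a+\mathbf 1_b)/8$ with $a\ne b$, so we can write
\[
c=\sum_{a\ne b}\lambda_{ab}\,(7\cdot\mathbf 1_a+\mathbf 1_b)/8,\qquad\lambda\ge0 .
\]
Draw a random vertex $\lambda'$, with mean $\lambda$, of the polytope
\[
\Big\{\lambda'\ge0:\ \sum\lambda'_{ab}=n,\ \ \sum\lambda'_{ab}u_{ab}=\sum_kc_kv_k\Big\}.
\]
It has at most $d+1$ nonzero entries. Run \textsc{Steer}$(a,b,u_{ab},\lfloor\lambda'_{ab}\rfloor)$ for each of them. Play the at most $d+1$ leftover rounds arbitrarily.

\section{Theoretical Results}

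\subsection{Assumption}
\begin{assumption}[Independent arms]\label{as}
The vectors $r_t(k)$, $t\in[T]$, $k\in[K]$, are independent, and the law of $r_t(k)$ depends only on $k$.
\end{assumption}
The laws are otherwise arbitrary. In particular, the objectives of one arm may be correlated in any way.

\subsection{Horizon-Free Regret}
\begin{theorem}[Regret of \textsc{Plan-Wait-Steer}]\label{thm:main}
Under Assumption~\ref{as}, for every $2\le q\le K$, every $T$, and every concave $L_\phi$-Lipschitz $\phi$,
\[
R_T^{\mathrm{hind}}\le CL_\phi d^3\min\Big\{K,\ \frac Kq\log^2(2dKT)\Big\},\qquad
R_T^{\mathrm{dyn}}\le CL_\phi d^3K .
\]
\end{theorem}

\begin{remark}[Optimality]
The search argument of~\cite{guan} gives a lower bound. Take $\phi(u)=L_\phi u_1$ and hide one arm with outcome $(1,\dots,1)$ uniformly among zero arms. Round $t$ misses it with probability at least $1-qt/K$. For $T\ge K/q$, both worst-case regrets are therefore at least $L_\phi(K/q-1)/2$. For fixed $d$ and $T\ge K\ge3$, the two-probe minimax regret is thus $\Theta(L_\phi K)$ against either benchmark.
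\end{remark}

\begin{proof}[Proof sketch]
Let $\Sigma$ be the covariance of an arm. The error of its empirical mean lies in the fixed ellipsoid $\theta\Sigma\B$, up to a remainder whose sum over all sample sizes has bounded expectation. By concavity, the destination $z$ is therefore as good as either benchmark up to a constant. Steering can correct an error in $\theta\Sigma\B$ per remaining planned round of the arm, provided no arm has more than $7/8$ of the remaining rounds. The waiting stage establishes this condition. Its step size $\gamma_t$ discards old optimism just fast enough that the error left at the end is proportional to the number of rounds left. Appendix~\ref{app:main} gives the full proof.
\end{proof}

\subsection{Independence Cannot Be Dropped}
\begin{theorem}[Correlated arms]\label{thm:corr}
Let $K=q=d=2$, $\phi(u)=\min\{u_1,u_2\}$ and $T\ge384$. For every policy there is an instance, i.i.d.\ over rounds but correlated across arms, on which
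\[
\max_k\E\,\Phi\Big(\sum_tr_t(k)\Big)-\E\,\Phi(x_T)\ge\sqrt T/3072 .
\]
\end{theorem}
Both benchmarks are at least as strong as the best fixed arm, and duplicating arms extends the bound to all $K$ and $q$. The insensitivity to correlation proved in~\cite{guan} is thus special to one objective. The proof is in Appendix~\ref{app:corr}.

\section{Extension: Knapsack Constraints}\label{sec:ext}
Let coordinate $1$ be a reward and coordinates $2,\dots,d$ be consumptions of resources, each with budget $B\in(0,T]$. Suppose there is an idle arm with outcome $0$. Let $\OPT_B$ be the expected reward of the best one-probe policy that knows the distributions and must stop once a budget is exceeded~\cite{bwk}. Write $\viol(x)=\max_{j\ge2}[x^{(j)}-B]^+$.

\begin{theorem}[Bounded regret and bounded violation]\label{thm:bwk}
Under Assumption~\ref{as}, Algorithm~\ref{alg:main} with $q=2$ and $\Phi(x)=x^{(1)}-(3T/B)\viol(x)$ satisfies
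\[
\OPT_B-\E\,x_T^{(1)}\le Cd^3K\,T/B,\qquad \E\viol(x_T)\le Cd^3K .
\]
\end{theorem}
For budgets proportional to $T$, neither bound depends on $T$, even on degenerate instances. The learner's budgets are soft here: it may exceed them by the stated amount. The proof is in Appendix~\ref{app:bwk}.

\section{Conclusion}
For independent arms, a second probe reduces the regret of multi-objective bandits from order $\sqrt{KT}$ to order $K$, for every concave Lipschitz utility. For correlated arms, no number of probes removes the $\sqrt T$ term. We do not know whether the logarithmic factor for large $q$ is necessary, nor the best power of $d$. Our algorithm uses the horizon, and its constants are large and have not been optimized.

\appendices

\section{Supporting Lemmas}\label{app:lem}

Write $\Gamma=d^{3/2}$, $\Lambda=\log(2dKT)$ and $\kappa(y)=\min\{\sqrt y,e^{-y/9}\}$. A \emph{sample sequence} has length $T$ and is either i.i.d.\ or a uniformly random ordering of a fixed list. Its mean and covariance are those of one entry.

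We use two published inequalities. First, independent centered vectors $Y_s$ in a Euclidean space satisfy, for $\lambda>0$~\cite[Sec.~3]{pinelis},
\begin{equation}\label{eq:pinelis}
\E\cosh\Big(\lambda\Big|\sum_sY_s\Big|\Big)\le\prod_s\E\big(e^{\lambda|Y_s|}-\lambda|Y_s|\big).
\end{equation}
Second, the expectation of a convex function of a sum of vectors drawn without replacement is at most its expectation for draws with replacement (\cite[Thm.~4]{hoeffding}; see~\cite{gn} for vectors).

We also use an elementary fact. If a centered ellipsoid $G$ has semi-axes $\alpha_j\ge0$ along an orthonormal basis $o_1,\dots,o_d$, then
\begin{equation}\label{eq:box}
|\langle o_j,y\rangle|\le\eta\alpha_j/\sqrt d+\epsilon_j\ \text{ for all }j
\quad\Longrightarrow\quad y\in\eta G+\Big(\sum_j\epsilon_j\Big)\B .
\end{equation}

\subsection{Deviations Beyond the Variance Are Summable}

\begin{lemma}\label{lem:conc}
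Let $(Y_s)$ be a centered sample sequence with $|Y_s|\le3$ and $\E|Y_s|^2\le v$. For $0<\beta\le1$ put $Z_N=[\,|Y_1+\dots+Y_N|-\beta vN\,]^+$. Then, for $y\ge0$,
\[
\Pr(Z_N>y)\le2e^{-\beta y/3},\qquad
(\E Z_N^2)^{1/2}\le\frac6\beta\kappa(\beta^2vN),\qquad
\E\sum_{N=1}^T\max_{N\le N'\le T}\frac{Z_{N'}}{N'}\le\frac C\beta .
\]
\end{lemma}
\begin{proof}
Take $\lambda=\beta/3$ in \eqref{eq:pinelis} and use $e^y-y\le1+y^2$ on $[0,1]$. The right side is at most $\exp(\beta^2vN/9)$, and this bound carries over to draws without replacement. Markov's inequality gives
\[
\Pr(Z_N>y)\le2\exp(-\beta y/3-2\beta^2vN/9).
\]
Integrating gives $\E Z_N^2\le36\beta^{-2}\exp(-2\beta^2vN/9)$. Also $\E Z_N^2\le vN$. This proves the first two claims.

By exchangeability, the sample averages form a reverse martingale. Hence $Z_N/N$ is a nonnegative reverse submartingale. By Doob's $L^2$ inequality, the $N$th term in the last claim has expectation at most $12\kappa(\beta^2vN)/(\beta N)$. Finally, $\sum_N\kappa(yN)/N\le C$ uniformly in $y\ge0$, as one sees by splitting the sum at $N=1/y$.
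\end{proof}

Consider a sample sequence $(X_s)$ of outcomes with mean $\mu$ and covariance $\Sigma$, and put $E=\Sigma\B$. Let $\hat\mu_N$, $\hat\Sigma_N$ and $\hat E_N=\hat\Sigma_N\B$ be computed from its first $N$ entries. Its \emph{error profile} $e(N)$, $0\le N\le T$, is the least $e\ge0$ such that
\begin{equation}\label{eq:profile}
\hat\mu_{N'}-\mu\in\theta E+e\B,\qquad(\hat\Sigma_{N'}-\Sigma)\B\subseteq\tfrac12E+e\B
\qquad\text{for all }N\le N'\le T .
\end{equation}
The profile is nonincreasing and at most $1$. Put $\|e\|=\sum_{N=0}^Te(N)$, so that $Ne(N)\le\|e\|$. The support function of $E$ is $w\mapsto|\Sigma w|$. Comparing support functions in \eqref{eq:profile} gives
\begin{gather}
\hat E_N\subseteq\tfrac32E+e(N)\B,\qquad E\subseteq2\hat E_N+2e(N)\B,\label{eq:ell}\\
\sum_{s\le N}(X_s-\mu)\in\theta NE+\|e\|\B .\label{eq:prefix}
\end{gather}
These inclusions hold for all $N$ at once, and hence also for random $N$.

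\begin{lemma}\label{lem:profile}
$\E\|e\|\le C\Gamma$. With probability at least $1-1/(KT)$, $e(N)\le C\Gamma\Lambda/(N+1)$ for all $N$.
\end{lemma}
\begin{proof}
Let $(o_j)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\alpha_j$. Put $\xi_s=X_s-\mu$ and
\[
Y_s^j=\big(\langle o_j,\xi_s\rangle,\ \langle o_j,\xi_s\rangle\xi_s-\alpha_jo_j\big).
\]
Lemma~\ref{lem:conc} applies with $v=2\alpha_j$ and $\beta=\theta/(2\sqrt d)$. The average $\bar Y_N^j$ of the first $N$ terms satisfies $|\bar Y_N^j|\le\theta\alpha_j/\sqrt d+Z_N^j/N$.

Clearly $|\langle o_j,\hat\mu_N-\mu\rangle|\le|\bar Y_N^j|$. The identity $\hat\Sigma_N=N^{-1}\sum_{s\le N}\xi_s\xi_s^\top-(\hat\mu_N-\mu)(\hat\mu_N-\mu)^\top$ gives $|(\hat\Sigma_N-\Sigma)o_j|\le2|\bar Y_N^j|$. By \eqref{eq:box}, for $N\ge1$,
\[
e(N)\le2\sum_j\max_{N'\ge N}Z_{N'}^j/N'.
\]
Both claims follow from Lemma~\ref{lem:conc}, the second by a union bound over $j$ and $N'$.
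\end{proof}

\subsection{Steering With Two Arms}
Let arm $k$ have mean $\mu_k$ and covariance $\Sigma_k$. Put $E_k=\Sigma_k\B$, $\mu_{ab}=(7\mu_a+\mu_b)/8$ and
\[
\mathcal M_{ab}=\mu_{ab}+10^{-3}(E_a+E_b).
\]

\begin{lemma}\label{lem:steer}
For every $u\in\R^d$, the total $X$ collected by \textsc{Steer}$(a,b,u,M)$ satisfies
\[
\E|X-Mu|\le M\dist(u,\mathcal M_{ab})+C\Gamma .
\]
\end{lemma}
\begin{proof}
\emph{Geometry.} Put $A=\E[D\psi^\top]$ and $G=A\B\subseteq\B$. A round with vector $g$ has mean outcome $\mu_{ab}+Ag$. By independence of the arms,
\[
\Sigma_aw=\E[D\langle w,r_a-\mu_a\rangle]=\sqrt3\,A\,(-\langle w,\mu_a\rangle,w,0).
\]
Thus $E_a\subseteq3G$, and likewise $E_b\subseteq3G$.

Let $G$ have semi-axes $\alpha_j=|A^\top o_j|$ along the orthonormal basis $(o_j)$. Testing $A^\top o_j$ against $(0,o_j,-o_j)/\sqrt2$ gives $\E\langle o_j,D\rangle^2\le\sqrt6\,\alpha_j$. By independence, this second moment bounds the sum of the variances of $\langle o_j,r_a\rangle$ and $\langle o_j,r_b\rangle$. The committed outcome $r$ equals $r_b$ or $r_b+D$. Consequently each of
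\[
\langle o_j,(7r_a+r_b)/8\rangle,\qquad\langle o_j,D\rangle\psi,\qquad\langle o_j,r\rangle
\]
has, after centering, norm at most $3$ and second moment at most $4\sqrt6\,\alpha_j\le10\alpha_j$.

\emph{Errors.} Let $\eta=1/300$. Let $\xi_\ell$ be the total collected in block $\ell$ minus $J_\ell(\mu_{ab}+Ag_\ell)$, and put $\zeta_\ell=\dist(\xi_\ell,\eta J_\ell G)$. For $\ell\ge1$, let $\epsilon_\ell$ be the least nonnegative number such that
\[
\hat u_\ell-\mu_{ab}\in\eta G+\epsilon_\ell\B,\qquad(\hat A_\ell-A)\B\subseteq\eta G+\epsilon_\ell\B .
\]
Given the earlier blocks, the rounds of a block are i.i.d. Lemma~\ref{lem:conc} with $v=10\alpha_j$ and $\beta=\eta/(10\sqrt d)$, together with \eqref{eq:box}, bounds each of $\E\zeta_\ell$ and $J_\ell\,\E\epsilon_{\ell+1}$ by $C\sqrt d\sum_j\kappa(10\beta^2\alpha_jJ_\ell)$. Since $J_{\ell+2}\le J_\ell/2$, we have $\sum_\ell\kappa(yJ_\ell)\le C$ for every $y\ge0$. Since $M_{\ell+1}\le J_\ell$,
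\begin{equation}\label{eq:blocks}
\E\Big[\sum_{\ell\ge0}\zeta_\ell+\sum_{\ell\ge1}M_\ell\epsilon_\ell\Big]\le C\Gamma .
\end{equation}

\emph{Induction.} Put $\delta_\ell=Mu-X_\ell-M_\ell\mu_{ab}$. Define
\[
S_0=M\dist(u,\mathcal M_{ab})+\zeta_0,\qquad S_\ell=S_{\ell-1}+3M_\ell\epsilon_\ell+\zeta_\ell .
\]
We claim that $\delta_{\ell+1}\in(M_\ell/100)G+S_\ell\B$ for every block $\ell$. For $\ell=0$ this follows from $\delta_1=M(u-\mu_{ab})-\xi_0$ and $0.006+\eta\le0.01$.

For $\ell\ge1$, put $\hat\delta_\ell=\delta_\ell-M_\ell(\hat u_\ell-\mu_{ab})$. Since $M_{\ell-1}\le3M_\ell$, the induction hypothesis gives
\[
\hat\delta_\ell\in(0.03+\eta)M_\ell G+(S_{\ell-1}+M_\ell\epsilon_\ell)\B .
\]
Comparing support functions gives $(1-\eta)G\subseteq\hat A_\ell\B+\epsilon_\ell\B$. Also $0.03+\eta\le(1-\eta)/16$ and $M_\ell/16\le J_\ell/8$. Hence the minimum in \eqref{eq:gain}, which is $|\hat\delta_\ell-J_\ell\hat A_\ell g_\ell|$, is at most $S_{\ell-1}+\frac{17}{16}M_\ell\epsilon_\ell$. Therefore
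\[
\delta_{\ell+1}=(\hat\delta_\ell-J_\ell\hat A_\ell g_\ell)+M_\ell(\hat u_\ell-\mu_{ab})+J_\ell(\hat A_\ell-A)g_\ell-\xi_\ell
\ \in\ 3\eta M_\ell G+S_\ell\B,
\]
which proves the claim. The last block has $M_\ell=1$ and $\delta_{\ell+1}=Mu-X$. Thus $|X-Mu|\le1+S_\ell$, and \eqref{eq:blocks} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 0: Tapes and Bookkeeping}
Give each arm $k$ an independent \emph{tape} $X_{k,1},\dots,X_{k,T}$ of i.i.d.\ outcomes, and let its $N$th probe return $X_{k,N}$. This preserves the law of any policy's history. The tape totals have the same joint law as the sums $\sum_tr_t(k)$, so we may evaluate both benchmarks on the tapes.

In round $t\le\tau$, given the tapes and the past, arm $k$ is probed with probability at least $\max\{\nu_t(k)/2,\ q/(4K)\}$. Each value of $N_t(k)$ is left at most once. Hence every nonnegative function $f$ determined by the tapes satisfies
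\begin{equation}\label{eq:count}
\E\Big[\sum_{t\le\tau}\max\Big\{\frac{\nu_t(k)}2,\frac q{4K}\Big\}f(N_t(k))\ \Big|\ \text{tapes}\Big]\le\sum_{N=0}^Tf(N).
\end{equation}

The final plan is a convex combination $(m,z)=\sum_{t\le\tau}w_tP_t$. By construction,
\begin{equation}\label{eq:weights}
w_t=1/T_1\ \ (t\in I),\qquad w_t\le1/T_1\ \ (t\le T_1),\qquad w_t\le\gamma_t(1-\omega)\ \ (t>T_1).
\end{equation}
Also $4(d+1)\le T/T_1\le8(d+1)$ and $n_{T_1}\ge7T/8\ge14$.

\subsection{Step 1: The Destination Is Good}
Condition on the unordered contents of the tapes. Each tape is then a uniformly random ordering of a fixed list. Let $\bar\mu_k$ and $\bar\Sigma_k$ be the mean and covariance of that list, and put $\bar E_k=\bar\Sigma_k\B$. Let $f_k$ and $f'_k$ be the error profiles of the tape and of its reversal with respect to these parameters. Define
\[
\OPT^+=\max\Big\{\Phi(y):\ m^*\in T\Delta_K,\ \ y\in\sum_k\big(m^*_k\bar\mu_k+\theta\min\{m^*_k,T-m^*_k\}\bar E_k\big)\Big\},
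\]
and fix a maximizing $m^*$ that depends only on the lists.

The hindsight benchmark is at most $\E\,\OPT^+$. A one-probe policy collects a prefix of each tape, and the lengths of these prefixes sum to $T$. Apply \eqref{eq:prefix} to each prefix or to the complementary suffix, whichever is shorter. The centered sum of the whole tape is zero, so $\Phi(x_T^\pi)\le\OPT^++\sum_k(\|f_k\|+\|f'_k\|)$. By Lemma~\ref{lem:profile},
\begin{equation}\label{eq:dyn}
\sup_\pi\E\,\Phi(x_T^\pi)\le\E\,\OPT^++C\Gamma K .
\end{equation}

Fix $t$ and $k$, and let $N=N_t(k)$. We have
\[
\bar\mu_k-\hat\mu_{t,k}\in2\theta(1-N/T)\bar E_k+\big(f_k(N)+2\|f'_k\|/T\big)\B .
\]
For $N\le T/2$ this follows from \eqref{eq:profile}. For $N>T/2$ it follows from \eqref{eq:prefix} for the reversed tape, since $N(\bar\mu_k-\hat\mu_{t,k})=\sum_{s>N}(X_{k,s}-\bar\mu_k)$.

Both $m_k^*(1-N/T)$ and $\min\{m_k^*,T-m_k^*\}$ are at most $\rho_{t,k}(m^*)\le m_k^*$. By \eqref{eq:ell}, the $k$th summand in the definition of $\OPT^+$ is therefore contained in
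\[
m_k^*\hat\mu_{t,k}+6\theta\rho_{t,k}(m^*)\hat E_{t,k}+2m_k^*\big(f_k(N)+\|f'_k\|/T\big)\B .
\]
Comparing with \eqref{eq:plan} gives
\[
\Phi(z_t)\ge\OPT^+-U_t,\qquad U_t=2\sum_km_k^*\big(f_k(N_t(k))+\|f'_k\|/T\big).
\]
The sequence $U_t$ is nonincreasing. By concavity and \eqref{eq:weights},
\[
\OPT^+-\Phi(z)\le\sum_tw_tU_t\le\frac2{T_1}\sum_{t\le T_1}U_t .
\]
By \eqref{eq:count}, the expectation of the right side given the tapes is at most $Cd(K/q)\sum_k(m_k^*/T)(\|f_k\|+\|f'_k\|)$. The weights $m_k^*/T$ sum to one and are fixed given the lists. Applying Lemma~\ref{lem:profile} conditionally on the lists yields
\begin{equation}\label{eq:good}
\E[\OPT^+-\Phi(z)]\le Cd\Gamma K/q .
\end{equation}
We now drop the conditioning. It remains to bound $\E|x_T-z|$.

\subsection{Step 2: The Remaining Quotas Are Balanced}
In each round of the first stage, the committed arm has quota at least $T/(d+1)$. In the second stage only $i$ is committed. Hence $m_k\ge m_k(F)\ge4h_k$ for $k\ne i$. If $\tau=T_1$, then also $m_i\ge4h_i$. Call all arms \emph{ordinary} if $\tau=T_1$, and all arms except $i$ ordinary if $\tau>T_1$. Then $\sum_kc_k=n$, and
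\begin{equation}\label{eq:ord}
c_k\ge\tfrac34m_k\ge3h_k\qquad\text{for ordinary }k .
\end{equation}
If $\tau=T_1$, then $s(Q_\tau)\ge n/4$. Every $k$ then satisfies
\[
n-c_k\ge\tfrac34(T-m_k)\ge\tfrac34(T-m_i)\ge3n/16 .
\]
If $\tau>T_1$, the last update raised $s$ by at most $\gamma_\tau s(P'_\tau)\le2$. Since $n\ge9$,
\begin{equation}\label{eq:late}
s(Q_\tau)\le(n+1)/4+2\le n/2,\qquad c_i\ge n/2 .
\end{equation}
If moreover $n>9$, then $s(Q_\tau)\ge n/4$, so $n-c_i\ge3n/16$. Thus $c\ge0$ always, and $\max_kc_k\le7n/8$ whenever $n>9$, as Sec.~\ref{sec:pairs} requires.

\subsection{Step 3: Old Optimism Is Discarded Fast Enough}
Suppose $\tau>T_1$. Attach to $P_t$ an extra coordinate
\[
\chi(P_t)=T\quad(t\le T_1),\qquad\chi(P_t)=s(P_t)+T-N_t(i)\quad(t>T_1),
\]
and extend it linearly to $F$, $P'_t$ and $Q_t$.

For $t\in I$ we have $m_{t,i}\le T/2$, so $\chi(F)=\omega T\le2s(F)$. By Step 2, $|I|=\sum_{k\ne i}h_k\le s(F)/4$. For $t>T_1$ we have $T-N_t(i)\le n_{t-1}+|I|$. Together these give
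\[
\chi(P'_t)\le3\big(s(P'_t)+n_{t-1}\big).
\]
We claim that $\chi(Q_t)\le6(s(Q_t)+n_t)$. This holds at $t=T_1$, where $\chi(Q_t)=T$. Inductively,
\begin{align*}
\chi(Q_t)&\le6(1-\gamma_t)\big(s(Q_{t-1})+n_{t-1}\big)+3\gamma_t\big(s(P'_t)+n_{t-1}\big)\\
&=6\big(s(Q_t)+n_{t-1}\big)-3\gamma_t\big(s(P'_t)+n_{t-1}\big)=6\big(s(Q_t)+n_t\big).
\end{align*}
With \eqref{eq:late}, we conclude that
\begin{equation}\label{eq:chi}
\sum_tw_t\chi(P_t)\le9n,\qquad|I|\le n .
\end{equation}

\subsection{Step 4: The Destination Is Within Reach}
Let $e_k$ be the error profile of tape $k$ with respect to $(\mu_k,\Sigma_k)$, and put $e_{t,k}=e_k(N_t(k))$.

We need three more sequences for arm $k$: the reversed tape, the outcomes committed up to round $\tau$, and the outcomes probed but discarded up to round $\tau$. Pad the last two to length $T$ with fresh samples. Up to round $\tau$, whether an outcome is committed is decided before it is seen. By optional skipping, each of the three sequences is i.i.d. Let $H_k$ be the sum of the norms of their three error profiles.

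Let $\mathcal J$ range over $[K]$ and the $K$ sets obtained by deleting one arm. Define
\begin{gather*}
V=(d+1)\sum_{t\le\tau}\sum_k\nu_t(k)e_{t,k},\\
\zeta=\max_{\mathcal J}\ \dist\Big(\sum_{t\le T_1:\,k_t\in\mathcal J}(r_t(k_t)-\mu_{k_t}),\ \ \theta\!\!\sum_{t\le T_1:\,k_t\in\mathcal J}\!\!E_{k_t}\Big),\qquad
\Xi=V+\zeta+\max_kH_k .
\end{gather*}
We show that on every sample path
\begin{equation}\label{eq:reach}
z-x_\tau\in\sum_kc_k(\mu_k+202\theta E_k)+C\Xi\B .
\end{equation}

\emph{Charging estimation errors.} By \eqref{eq:weights}, $w_tm_{t,k}\le8(d+1)\nu_t(k)$ unless $t>T_1$ and $k=i$. If $\tau>T_1$, then $m_i(Q_{T_1})\ge3T/4$. Since $e_{t,i}$ is nonincreasing in $t$,
\begin{equation}\label{eq:ei}
\tfrac34Te_{t,i}\le\frac1{T_1}\sum_{t'\le T_1}m_{t',i}e_{t',i}\le8V\qquad(t>T_1).
\end{equation}
Whether or not $\tau>T_1$, it follows that
\begin{equation}\label{eq:charge}
\sum_kc_ke_{\tau+1,k}\le\sum_{t\le\tau}\sum_kw_tm_{t,k}e_{t,k}\le CV .
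\end{equation}

\emph{Ordinary arms.} Write $z_t=\sum_ky_{t,k}$ according to \eqref{eq:plan}. By \eqref{eq:profile} and \eqref{eq:ell},
\begin{equation}\label{eq:y}
y_{t,k}\in m_{t,k}(\mu_k+10\theta E_k+2e_{t,k}\B).
\end{equation}
Put $y^k=\sum_tw_ty_{t,k}$, and let $x^k$ be the total collected from arm $k$ up to round $\tau$. Ordinary arms are committed only in the first stage. By \eqref{eq:charge}, \eqref{eq:y} and the definition of $\zeta$,
\[
\sum_{k\text{ ordinary}}(y^k-x^k)\in\sum_{k\text{ ordinary}}\big(c_k\mu_k+(10m_k+h_k)\theta E_k\big)+(CV+\zeta)\B .
\]
By \eqref{eq:ord}, $10m_k+h_k\le14c_k$. This proves \eqref{eq:reach} if $\tau=T_1$.

\emph{The dominant arm.} Suppose $\tau>T_1$, and let $W=\sum_{s=1}^T(X_{i,s}-\mu_i)$ be the total noise on tape $i$. We show that $W$ occurs in both the plan and the collected total, so that it cancels. First,
\begin{equation}\label{eq:W}
y_{t,i}-m_{t,i}\mu_i-W\in11\theta\chi(P_t)E_i+(2m_{t,i}e_{t,i}+CV+H_i)\B\qquad(t\le\tau).
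\end{equation}
For $t\le T_1$ this follows from \eqref{eq:y} and $W\in\theta TE_i+H_i\B$. For $t>T_1$, put $N=N_t(i)$. The left side of \eqref{eq:W} lies in
\[
(m_{t,i}-N)(\hat\mu_{t,i}-\mu_i)-\sum_{s>N}(X_{i,s}-\mu_i)+6\theta\rho_{t,i}(m_t)\hat E_{t,i}.
\]
Each of $|m_{t,i}-N|$, $T-N$ and $\rho_{t,i}(m_t)$ is at most $\min\{\chi(P_t),T\}$. Apply \eqref{eq:profile}, \eqref{eq:prefix} and \eqref{eq:ell} to the three terms in turn. Their sum lies in $11\theta\chi(P_t)E_i+(2Te_{t,i}+H_i)\B$, and \eqref{eq:ei} gives \eqref{eq:W}.

Second, the entries of tape $i$ not collected by round $\tau$ are the discarded ones and an unobserved suffix. There are $T-h_i=n+|I|\le2n$ of them. By \eqref{eq:prefix},
\[
x^i-h_i\mu_i-W\in2\theta nE_i+H_i\B .
\]
Average \eqref{eq:W} with weights $w_t$ and subtract the last display. Using \eqref{eq:chi} and \eqref{eq:charge}, we get
\[
y^i-x^i\in c_i\mu_i+101\theta nE_i+C(V+H_i)\B .
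\]
Since $n\le2c_i$, this proves \eqref{eq:reach}.

\subsection{Step 5: Steering Reaches the Destination}
If $n=9$, then \eqref{eq:reach} gives $|x_T-z|\le C(1+\Xi)$. Suppose $n>9$. Omitting the time index $\tau+1$ on the estimates, \eqref{eq:profile} and \eqref{eq:ell} give
\begin{align*}
\mu_k+202\theta E_k&\subseteq\hat\mu_k+406\theta\hat E_k+2e_{\tau+1,k}\B,\\
\hat\mu_k+406\theta\hat E_k&\subseteq\mu_k+610\theta E_k+2e_{\tau+1,k}\B .
\end{align*}
The first inclusion, \eqref{eq:reach} and \eqref{eq:charge} show that $|z-x_\tau-\sum_kc_kv_k|\le C\Xi$. The second inclusion and $610\theta\le10^{-3}$ show that
\[
\sum_{a\ne b}\lambda_{ab}\dist(u_{ab},\mathcal M_{ab})\le2\sum_kc_ke_{\tau+1,k}\le CV .
\]
Given the history up to round $\tau$, these distances are fixed, $\lambda'$ has mean $\lambda$, and future probes return fresh samples. Apply Lemma~\ref{lem:steer} to each of the at most $d+1$ calls. Rounding their lengths costs at most $Cd$, because $|u_{ab}|\le2$. In all cases,
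\begin{equation}\label{eq:hit}
\E|x_T-z|\le C(\E\,\Xi+d\Gamma).
\end{equation}

\subsection{Step 6: Two Bounds on the Error}
By \eqref{eq:count}, $\E V\le2(d+1)\sum_k\E\|e_k\|$. By \eqref{eq:prefix} for the committed outcomes, $\zeta\le\sum_kH_k$. Lemma~\ref{lem:profile} therefore gives
\begin{equation}\label{eq:xi1}
\E\,\Xi\le Cd\Gamma K .
\end{equation}

For the second bound, the following three statements hold together with probability at least $1-C/T$.
\begin{enumerate}
\item All $4K$ profiles of Step 4 are at most $C\Gamma\Lambda/(N+1)$, by Lemma~\ref{lem:profile}. Hence $\max_kH_k\le C\Gamma\Lambda^2$.
\item $N_t(k)\ge(t-1)q/(8K)$ for all $k$ and all $C(K/q)\Lambda\le t\le\tau$. This is Chernoff's bound for the uniform probes, whose coins can be drawn in advance. Together with the first statement and $e_{t,k}\le1$, it gives $V\le Cd\Gamma(K/q)\Lambda^2$.
\item $\zeta\le Cd\Lambda$. To see this, fix $\mathcal J$ and a unit vector $w$, and put
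\[
Y(w)=\sum_{t\le T_1:\,k_t\in\mathcal J}\big(\langle w,r_t(k_t)-\mu_{k_t}\rangle-\theta|\Sigma_{k_t}w|\big).
\]
The arm $k_t$ is predictable, $w^\top\Sigma_kw\le|\Sigma_kw|$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\E e^{\theta Y(w)}\le1$. The function $Y$ is $2T$-Lipschitz. Take a union bound over the $K+1$ sets $\mathcal J$ and a $(1/T)$-net of the sphere with at most $(3T)^d$ points. This gives $\max_{|w|=1}Y(w)\le Cd\Lambda$ for every $\mathcal J$. The distance in the definition of $\zeta$ equals $[\max_{|w|=1}Y(w)]^+$.
\end{enumerate}
Since $\Xi\le CdT$ always,
\begin{equation}\label{eq:xi2}
\E\,\Xi\le Cd\Gamma(K/q)\Lambda^2 .
\end{equation}

\subsection{Step 7: Combining the Bounds}
We have $\Phi(x_T)\ge\Phi(z)-|x_T-z|$. By \eqref{eq:good}, \eqref{eq:hit}, \eqref{eq:xi1} and \eqref{eq:xi2},
\[
\E\,\OPT^+-\E\,\Phi(x_T)\le Cd^{5/2}\min\{K,(K/q)\Lambda^2\}.
\]
This bounds $R_T^{\mathrm{hind}}$, and together with \eqref{eq:dyn} it bounds $R_T^{\mathrm{dyn}}$. Undoing the normalization multiplies both bounds by $L_\phi\sqrt d$. \hfill$\square$

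\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

\subsection{Step 1: The Instances}
Let $\beta=8/\sqrt T\le1/2$, and let $\sigma\in\{\pm1\}$ be hidden. Let $\varepsilon_t\in\{\pm1\}$ be i.i.d.\ with mean $\sigma\beta$. Label the arms by $k\in\{\pm1\}$ and put
\[
r_t(k)=\big(\tfrac12+y_t(k),\ \tfrac12-y_t(k)\big),\qquad y_t(k)=(\varepsilon_t+k\beta/2)/4 .
\]
Any policy has utility $T/2-|Y|/4$, where $Y=\sigma\sum_t(\varepsilon_t+k_t\beta/2)$.

\subsection{Step 2: The Best Fixed Arm}
For the fixed arm $-\sigma$ we have $\E Y=\beta T/2$. For $y\ge0$, Hoeffding's inequality gives
\[
\Pr(Y<-y)\le\exp\big(-(\beta T/2+y)^2/(2T)\big)\le e^{-8}e^{-\beta y/2}.
\]
Hence $\E|Y|=\E Y+2\E[-Y]^+\le\beta T/2+4e^{-8}/\beta$.

\subsection{Step 3: The Learner}
For any policy,
\[
\E|Y|\ge\E Y=\beta T/2+\beta\sum_t\Pr(k_t=\sigma).
\]
The choice $k_t$ depends only on $\varepsilon_1,\dots,\varepsilon_t$ and the policy's randomness. The Kullback--Leibler divergence between the two instances is $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$ per round. By Pinsker's inequality, the total variation distance is at most $1/2$ for $t\le1/(6\beta^2)=T/384$. For these rounds, $\Pr(k_t=\sigma)\ge1/4$ on average over $\sigma$. There are at least $1/(12\beta^2)$ such rounds. For one value of $\sigma$, the regret is therefore at least
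\[
\frac14\Big(\frac1{48\beta}-\frac{4e^{-8}}\beta\Big)\ge\frac1{384\beta}=\frac{\sqrt T}{3072}.
\]
This proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bwk}}\label{app:bwk}
We use the original scale. The claims are trivial for $T<8(d+1)$. The utility is concave, with $L_\phi\le4T/B$. A policy that stops when a budget is exceeded, and then idles, has violation at most $1$. Hence $\sup_\pi\E\,\Phi(x_T^\pi)\ge\OPT_B-3T/B$. Since $x_T^{(1)}\ge\Phi(x_T)$, Theorem~\ref{thm:main} gives the first claim.

The set of destinations allowed by \eqref{eq:plan} is convex. It contains $0$, by giving the whole quota to the idle arm. All its points have first coordinate at most $2T$, because each row of a normalized empirical covariance has norm at most $d^{-1/2}$.

Suppose an allowed destination has violation $y>0$. Multiplying it by $B/(B+y)$ removes a penalty of $3Ty/B$ and loses at most $2Ty/B$ in reward. So every maximizer $z_t$ has zero violation, and so does their convex combination $z$. Therefore $\viol(x_T)\le\|x_T-z\|_\infty$. By \eqref{eq:hit} and \eqref{eq:xi1}, rescaled by $\sqrt d$, its expectation is at most $Cd^3K$. \hfill$\square$

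\end{document}
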